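# Detecting Multiple Periods Is NP-Hard: A Short Proof with Two Consecutive Periods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many events follow several schedules at once. Yuan et al. recover these schedules from a noisy and incomplete record by selecting, from a given candidate set, timeslots that cover many positive observations and few negative ones. They prove that maximizing their scoring function is NP-hard, using vertex cover on tripartite graphs, the density of primes and the Chinese Remainder Theorem. In this paper, we give a shorter proof. It starts from vertex cover on arbitrary graphs, and the only number theory it needs is the identity $u+m(u-v)=v+(m+1)(u-v)$. The same proof gives hardness for every fixed rational weight $\alpha\in(0,1)$, even when the candidates are exactly the timeslots of two consecutive periods, which depend on the instance.

## 1 INTRODUCTION

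Recurring events often have more than one period. A harbor may be served by one ferry every four days and by another every five, while its logbook records only whether some ferry called, with gaps and occasional mistakes. To recover the timetables from such a record, Yuan et al. [8] score a set of periodic timeslots by how well their union agrees with the observations. Their main theorem states that maximizing this score over a given candidate set is NP-hard, which motivates their greedy algorithm TiCom.

Their proof represents the vertices of a graph by negative observations and its edges by positive ones. We keep this idea. Their way of carrying it out has three costs:

- **A restricted source problem.** Each vertex receives one timeslot. Timeslots of the same period are disjoint, so adjacent vertices need different periods. The proof assigns periods by a 3-coloring, and so it needs the hardness of vertex cover on tripartite graphs.
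- **Number theory.** The periods are three primes, whose size is controlled by the density of primes. Each observation is placed by solving three simultaneous congruences.
- **An instance-dependent weight.** The weight $\alpha$ is taken below $1/(|E|+1)$, where $E$ is the edge set, to force an optimal solution to cover every positive observation.

We instead give each of the $m$ vertices *two* timeslots, with periods $m$ and $m+1$. Both cover the same single negative observation, so selecting both costs no more than selecting one. Any two vertices can then be joined by an edge, and no coloring is needed. Because the periods are consecutive, the timestamp of that edge has a one-line formula.

Our contributions are two-fold:

- We prove the theorem of [8] by a short reduction. The only result it assumes is the NP-hardness of ordinary vertex cover [5].
- The same reduction strengthens the theorem. It uses two periods rather than three, allows every offset of both, and works for any fixed rational $\alpha\in(0,1)$.

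Section 2 discusses earlier work, and Section 3 states the problem. Section 4 contains the whole proof. Section 5 works through an example, and Section 6 concludes.

## 2 RELATED WORK

### 2.1 Period Detection

Li et al. [6] detect a single period from incomplete observations by folding the sequence at each candidate period. Yuan et al. [8] introduce the multiple-period model studied here. Barnett et al. [1] mention its NP-hardness and develop a generative alternative. The proof in [8] is the only earlier proof of the theorem that we know.

### 2.2 Covering by Arithmetic Progressions

Heath [4] proves that it is NP-complete to decide whether a finite set of integers is a union of at most $k$ arithmetic progressions. Bliznets et al. [2] give parameterized algorithms for this problem. Heath's reduction uses exponentially large integers, so it does not directly apply to an observation sequence that is written out in full.

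### 2.3 Weighted Bicliques

Representing a vertex by a row and a column that meet in a diagonal entry is a known device from hardness proofs for weighted bicliques; see Dawande et al. [3] and especially Tan [7, Lemma 4]. When our observations are arranged by their two residues, as in Section 5, they form the lower triangle of Tan's matrix for the complement graph, with signs reversed.

Our other ingredients are also standard. Equation 3 is the explicit Chinese remainder solution for consecutive moduli, and we complete a partial vertex cover in the usual way, by adding an endpoint of each missed edge. Our contribution is to combine these ideas into a direct proof of the theorem of [8]. No result of [3, 7, 8] is assumed.

## 3 PROBLEM SETTING AND OBJECTIVE

We use the model of [8]. An *observation sequence* is an explicit list $O=(o_0,\dots,o_{n-1})$ with entries $1$ (positive), $-1$ (negative) or $0$ (missing). Write $T_O=\{t: o_t=1\}$ and $F_O=\{t:o_t=-1\}$. Both sets are assumed nonempty, so that the score below is defined.

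**Definition 1.** A *timeslot* $[l:i]$ has an integer period $l$ and an integer offset $0\le i<l$. It *covers* the timestamps $t$ with $t \bmod l=i$. A set of timeslots covers $t$ if one of its members does.

**Definition 2.** The timeslot $[l':i']$ is *contained* by $[l:i]$ if $l$ divides $l'$ and $i'\bmod l=i$. A set of timeslots is *feasible* if none of its members is contained by another.

For example, $[4:1]$ covers $1,5,9,\dots$ and contains $[8:5]$.

Given a set of timeslots $S^*$, let $a$ be the number of positive timestamps that it does not cover, and let $b$ be the number of negative timestamps that it covers. For a weight $\alpha\in[0,1]$, the scoring function of [8, Equation 3] is

$$
f_O(S^*)=(1-\alpha)\frac{|T_O|-a}{|T_O|}+\alpha\frac{|F_O|-b}{|F_O|}
=1-\frac{1-\alpha}{|T_O|}\,a-\frac{\alpha}{|F_O|}\,b. \tag{1}
$$

**Periodicity detection problem.** Given $O$, $\alpha$ and a set $S$ of candidate timeslots, find a feasible $S^*\subseteq S$ that maximizes $f_O(S^*)$.

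## 4 PROBLEM COMPLEXITY

A *vertex cover* of a simple graph $G=(V,E)$ is a set of vertices that meets every edge. Let $\tau(G)$ be the smallest size of a vertex cover. Deciding whether $\tau(G)\le k$, given $G$ and $k$, is NP-complete [5].

**Theorem.** *The periodicity detection problem is NP-hard. This holds for every fixed rational $\alpha\in(0,1)$, even on instances in which $S$ consists of all timeslots of two consecutive periods.*

**Proof.** Let $G=(V,E)$ be a graph with at least one edge. Isolated vertices do not affect $\tau(G)$. After adding at most $\lceil \alpha|E|/(1-\alpha)\rceil$ of them, we may assume that $V=\{0,\dots,m-1\}$ and

$$
\frac{\alpha}{m}\le\frac{1-\alpha}{|E|}. \tag{2}
$$

First, we build the instance. Let $S$ consist of all timeslots with period $m$ or $m+1$. Since $m\ge2$, neither period divides the other, so every subset of $S$ is feasible. To each edge $uv$, written with $u>v$, assign the timestamp

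$$
t_{uv}\;=\;u+m(u-v)\;=\;v+(m+1)(u-v). \tag{3}
$$

Its remainders modulo $m$ and $m+1$ are $u$ and $v$, so different edges receive different timestamps. Also, $m<t_{uv}<m^2$. Let $O$ have length $m^2$, with $o_v=-1$ for each vertex $v$, with $o_{t_{uv}}=1$ for each edge $uv$, and with all other entries $0$. This takes polynomial time and gives $|F_O|=m$ and $|T_O|=|E|$. Among the candidates,

- the negative timestamp $v$ is covered exactly by $[m:v]$ and $[m+1:v]$;
- the positive timestamp $t_{uv}$ is covered exactly by $[m:u]$ and $[m+1:v]$.

Second, take a minimum vertex cover, and select both $[m:v]$ and $[m+1:v]$ for each of its vertices $v$. This selection has $a=0$ and $b=\tau(G)$, so its score is $1-\alpha\,\tau(G)/m$.

Third, take any $S^*\subseteq S$, and let $X\subseteq V$ be the set of the $b$ negative timestamps that it covers. If $S^*$ covers $t_{uv}$, then it contains $[m:u]$ or $[m+1:v]$, so $u\in X$ or $v\in X$. Hence $X$ meets all but at most $a$ edges. Adding one endpoint of each missed edge gives a vertex cover, so $\tau(G)\le a+b$. By (1) and (2),

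$$
f_O(S^*)\;\le\;1-\frac{\alpha}{m}(a+b)\;\le\;1-\frac{\alpha}{m}\,\tau(G).
$$

The maximum score is therefore exactly $1-\alpha\,\tau(G)/m$. It is at least $1-\alpha k/m$ if and only if $\tau(G)\le k$. ∎

**Remark.** The problem is easy with a single candidate period, and also at the endpoints $\alpha\in\{0,1\}$. With a single period the timeslots are disjoint, so it is optimal to select each one that raises the score on its own. For $\alpha=1$, the empty set is optimal. For $\alpha=0$, it is optimal to select every candidate that is not contained by another.

## 5 CASE STUDY

We illustrate the reduction on the complete graph $K_4$, which is not tripartite. Take $\alpha=2/5$ and $m=4$. Both sides of (2) equal $1/10$, so no vertices are added and each error costs $1/10$. The sequence is

$$
O=(-1,-1,-1,-1,\;\;0,1,1,1,\;\;0,0,1,1,\;\;0,0,0,1).
$$

Table 1 arranges its non-missing timestamps by the timeslots that cover them. The vertices lie on the diagonal, and the edges lie below it. The remaining candidate, $[5:4]$, covers only missing observations.

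**Table 1: Observed timestamps and their signs for $K_4$**

| | $[5:0]$ | $[5:1]$ | $[5:2]$ | $[5:3]$ |
|---|---|---|---|---|
| $[4:0]$ | 0 (−) | | | |
| $[4:1]$ | 5 (+) | 1 (−) | | |
| $[4:2]$ | 10 (+) | 6 (+) | 2 (−) | |
| $[4:3]$ | 15 (+) | 11 (+) | 7 (+) | 3 (−) |

The minimum vertex cover $\{0,1,2\}$ selects the first three rows and the first three columns. These cover all six positive timestamps and three negative ones, which gives the optimal score $7/10$.

## 6 CONCLUSION

We have proved the NP-hardness theorem of Yuan et al. directly from vertex cover. Two timeslots per vertex remove the need for tripartite graphs, and consecutive periods replace the primes and congruence systems by one identity. Counting missed edges lets the weight $\alpha$ stay fixed.

As in [8], the candidate set is part of the input, the periods grow with the instance, and observations may be missing. The special case in which the candidates are all timeslots with periods from $2$ up to a given bound is covered by neither reduction, and we leave it for future work.
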